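# Particle Computation Along Arbitrary Curves: One Diagonal Wall Makes Global Control Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetic or gravitational field can steer many small robots at once, but it gives each of them the same command. Complexity results for such swarms assume commands from a discrete set. In 2014, Becker, Demaine, Fekete, and McLurkin asked what changes when the swarm can be driven along an arbitrary curve. We answer this question for unit-square robots that translate and slide without friction.

In a world made of grid cells, deciding whether one configuration can be transformed into another is PSPACE-complete, and it takes polynomial time for any fixed number of robots. One diagonal wall destroys this. The problem is *undecidable* for 13 robots in a simple polygon whose edges are axis-parallel except for a single edge of slope $-1$. If goals may have dyadic coordinates, one fixed polygon and one fixed start configuration suffice. If the number of robots is part of the input, the problem stays undecidable when each robot only has to stop within $1/10$ of its goal.

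## I. Introduction

Robots too small to carry motors or processors can be moved by an external field. Every robot then receives the same signal, and only contact with the environment makes them behave differently. The field itself need not be coarse: a set of coils can vary its direction and duration continuously.

This leads to the question studied here: *if the common displacement of a swarm may follow any curve, can an algorithm tell whether the robots can all be brought to prescribed positions?*

Becker, Demaine, Fekete, and McLurkin [1] considered four commands, each moving all robots as far as possible. They proved that finding a shortest command sequence is PSPACE-complete, and asked about two extensions: moves of a discrete length, and moves along an arbitrary curve. The first has since been studied in depth [4], [5]. To our knowledge the second has remained open.

We show that the answer depends on the directions of the walls. In the grid worlds of [1], the problem for arbitrary curves is PSPACE-complete (Theorem 11). With one diagonal wall, no planning algorithm exists, even for 13 robots (Theorems 9 and 10).

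### A. Problem Definition

We call the following problem **GlobalControl-Curves**. Distances are in the maximum norm, and *cell* $(i,j)$ is the square $[i,i+1]\times[j,j+1]$.

1. The workspace is a closed polygonal region with integer vertices. It is a *grid world* if it is a union of cells, which are then listed in the input.
2. There are $N$ labeled robots. A robot at $z_i=(x_i,y_i)$ occupies $[x_i,x_i+1]\times[y_i,y_i+1]$. A configuration $z$ is *free* if the robots lie in the workspace and have disjoint interiors.
3. A *command* is a Lipschitz curve $\gamma=(X,Y):[0,T]\to\mathbb R^2$ with $\gamma(0)=0$, made of finitely many pieces on which $X$ and $Y$ are monotone. This includes polygonal chains, circular arcs, and splines.
4. Robots follow the command except where frictionless contact prevents it. The *offset* of robot $i$ is $o_i=z_i-\gamma$. A direction $w\in\mathbb R^{2N}$ is *feasible* at $z$ if $z+\delta w$ is free for all small $\delta>0$. A *motion* is a Lipschitz path of free configurations such that, at almost every time,
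$$\sum_i\langle \dot o_i,w_i\rangle\ge 0\quad\text{for every feasible } w. \tag{1}$$
5. Start and goal configurations are given, with integer coordinates unless stated otherwise. An *$\varepsilon$-solution* is a command with a motion from the start that leaves every robot within $\varepsilon$ of its goal. The question is whether a *solution*, meaning a $0$-solution, exists.

Condition (1) is the principle of virtual work for frictionless contact. A robot that touches nothing keeps its offset, and a robot pressed against a wall slides along it. Long axis-parallel commands reproduce the moves of [1].

A robot driven exactly onto a corner may pass on either side, so a command can have several motions. Our lower bounds do not depend on how this choice is made. The negative instances admit no successful motion at all. The positive instances are solved by an axis-parallel polygonal command whose motion is unique.

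Section II reviews related work. Section III designs a workspace that forces any successful curve to behave like a clock. Section IV uses the clock to run finite automata and to store digits on a diagonal wall. Section V proves the complexity results, and Section VI lists open problems.

## II. Related Work

*1) Discrete global control:* The early results on maximal moves are collected in [2]. Reconfiguration under maximal moves is PSPACE-complete [3], even without holes [5], and so is relocating a robot with unit steps [4]. With one domino, a repeated command cycle simulates space-bounded Turing machines [6]. These models have finitely many configurations, so their reachability problems lie in PSPACE.

*2) Continuous motion and undecidability:* Law (1) is a nonconvex form of Moreau's sweeping process [8]. Shahrokhi et al. [9] position two particles with a shared continuous input by using wall friction. Robots that are steered individually can be planned for in polynomial space [10], whatever the wall directions. Undecidability is known for frictional mechanisms in three dimensions [11], for stability of obliquely reflected paths in high dimension [12], for constant-rate multi-mode systems among obstacles [13], and for gadget systems that spawn unboundedly many robots [14]. Our setting has a fixed number of identical frictionless squares in the plane, sharing one unrestricted input.

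*3) Borrowed techniques:* Our upper bound adapts the region construction for timed automata of Alur and Dill [15]. Our automaton gadget gives each case its own row or column, as the permutation gadget of [1] does. Automata and finite functions are also simulated by tilting in [7], [5]. Storing words as digit expansions under affine maps is a classical device, used for example by Paterson [16].

## III. Governing the Command

The main difficulty is that the controller may stop halfway, reverse, or cut corners. This section builds a *governor*, a group of robots that cannot reach their goals unless the command is disciplined. The goal of every governor robot is its start position.

### A. Contacts

The *horizontal train* of a robot consists of all robots linked to it by a chain of contacts of positive length along vertical sides. Vertical trains are defined likewise. A train stays within distance $N$ of each of its members.

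**Lemma 1.** *In any motion, the following statements and their symmetric versions hold at almost every time.*

*(a) If no wall prevents a member of the horizontal train of robot $i$ from moving right, then $\dot x_i\ge\dot X$.*

*(b) If $x_i$ is an integer, then $\dot x_i=0$. If $x_i$ is not an integer and the train touches only axis-parallel walls, then $\dot x_i=\dot X$.*

*Proof.* A Lipschitz function has derivative zero almost everywhere on the set where it takes integer values. This gives the first claim of (b). It also shows that the members of a horizontal train have the same horizontal velocity, since their $x$-coordinates differ by integers.

In (a), moving the train right and nothing else is feasible, so (1) gives the claim. In the second claim of (b), the train can move both right and left. ∎

Among axis-parallel walls, an axis-parallel polygonal command has at most one motion. During a vertical segment, all $x_i$ are constant by (b), so the $y_i$ range over a convex polyhedron. For two motions $z,\tilde z$ from the same start, (1) then gives $\langle z-\tilde z,\dot z-\dot{\tilde z}\rangle\le0$, so they coincide. Horizontal segments are symmetric.

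### B. Designing a Workspace That Confines the Curve

Fix $\varepsilon\in\{0,1/10\}$ and an integer $H\ge100$, to be chosen later. Put
$$S=16H,\qquad W=S+N+1.$$

The workspace consists of *rooms*, each described in its own coordinates. The rooms are placed from left to right with bounding boxes $5W$ apart. Consecutive rooms are shifted vertically so that their doors line up, and are joined by a horizontal corridor one cell high. Each room will be a simple polygon, so the workspace is one too. Rooms are rotated and reflected about the center of cell $(0,0)$.

The leftmost room is the *fence*. It consists of the cells $(i,j)$ with $|i|,|j|\le5W$ and has its door in row $0$. It holds two robots $f_\pm$ at $\pm(5W-S,\,5W-S)$.

**Lemma 2.** *In every $\varepsilon$-solution, $\|\gamma(t)\|\le S+2\varepsilon$ for all $t$, and $\|\gamma(T)\|\le\varepsilon$. No robot enters another room, and robots from different rooms never touch.*

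*Proof.* Let $t_0$ be the least time such that $f_-\in[-5W,-2W]^2$ and $f_+\in[2W,5W]^2$ throughout $[t_0,T]$. On this interval, Lemma 1(a) shows that both offset coordinates of $f_-$ are nondecreasing and both of $f_+$ are nonincreasing. This holds wherever the other robots are.

So both coordinates of $f_+-f_-$ are nonincreasing, and at time $t_0$ they are at least $10W-2S-2\varepsilon$. Each fence robot is then within $2S+2\varepsilon<3W$ of its corner. By continuity, $t_0=0$.

Let $p_\pm\ge0$ be the absolute changes of the two $x$-offsets over $[0,T]$. The goals give $p_-+p_+\le2\varepsilon$. As both robots stay in the room, $|X|\le S+2\varepsilon$. The goals also give $X(T)+p_-\le\varepsilon$ and $X(T)-p_+\ge-\varepsilon$. The same argument applies to $Y$.

A robot in a corridor, farther than $N$ from both ends, has constant $x$-offset by Lemma 1(a). Hence no robot advances more than $N+2S+1\le2W$ into a corridor. ∎

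In particular, every robot's final *offset* is within $2\varepsilon$ of its goal, and we may analyze the rooms separately.

A *guard room* consists of the cells with $|i|,|j|\le5W$, minus those with $i,j\ge1$. Its doors are at distance $5W$ from the origin. It holds one robot at $(0,0)$, which cannot have both $x>0$ and $y>0$. We include all four rotations of this room.

**Lemma 3.** *In every $\varepsilon$-solution, $\gamma$ stays within $2\varepsilon$ of the cross*
$$\mathcal C=([-S,S]\times\{0\})\cup(\{0\}\times[-S,S]).$$

*Proof.* Until the guard reaches an outer wall or a door, its offset coordinates can only decrease. Each decreases only while the corresponding position coordinate is $0$, so each stays at least $-S-1$. The guard therefore remains within $2W$ of the origin and never reaches an outer wall or a door.

The final offset coordinates are at least $-2\varepsilon$, so by monotonicity they always were. Hence $X>2\varepsilon$ and $Y>2\varepsilon$ never hold together. The other three guards exclude the other quadrants. ∎

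### C. Detecting Small Deviations

For $\varepsilon=0$, the command now lies exactly on $\mathcal C$, and this subsection is not needed. For $\varepsilon=1/10$, we add rooms that turn an arbitrarily small deviation in the outer part of an arm into a large final error.

Put $k=4H$, $Z=S+1$, and $J=Z-k+2=12H+3$. A *tower room* consists of the cells with $|i|\le5W$ and $|j|\le Z$, minus those with $i\ge1$ and $j>J$. The removed block forbids positions with $x>0$ and $y>J$. The doors are at distance $5W$ from the origin.

The room holds a robot $g$ at $(0,0)$ and a *tower* of robots at $(-1,j)$ for $|j|\le k$. Call the middle tower robot $g'$. We include all eight images of this room under the symmetries of the square.

**Lemma 4.** *In every $1/10$-solution, $\gamma(t)$ lies on a coordinate axis whenever $\|\gamma(t)\|\ge13H$.*

*Proof.* A robot is pushed left only while $x\ge-N$. As in Lemma 3, no robot gets farther than $2W$ from the origin. So all $x$-offsets are nonincreasing, and each drops by at most $1/5$ in total.

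The tower robots therefore always overlap horizontally and keep their vertical order. This gives $y_{g'}\le Z-k=J-2$. Contacts along vertical sides occur only between $g$ and tower robots, so the horizontal train of $g'$ lies below height $J$. By Lemma 1(a), the $x$-offset of $g'$ is always $-1$.

Robot $g$ is pushed left only while its train contains a robot above height $J$. At such times $y_g>J-1\ge y_{g'}+1$. If $g$ is pushed left at all, there is such a time at which its $x$-offset is already negative. From then on $4/5\le x_g-x_{g'}<1$, so $g$ can never pass $g'$. It ends at least one unit above $g'$, contradicting the goals. Hence $x_g=X$ throughout.

Thus $g$ never overlaps the tower horizontally, and only the floor can raise its $y$-offset. The floor raises it to at most $-Z+S+1/5=-4/5$. The final $y$-offset is at least $-1/5$, so it always was. If $Y\ge13H$, then $y_g>J$, and so $X=x_g\le0$. The other seven rooms give the symmetric conclusions. ∎

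For both values of $\varepsilon$, every $\varepsilon$-solution now satisfies:

> **(∗)** The command stays within $1/5$ of $\mathcal C$, and lies on an axis whenever $\|\gamma\|\ge13H$.

A *stroke* is a maximal time interval on which $\|\gamma\|>13H$. It has a direction $u$, $r$, $d$, or $l$, and a *shortfall* $e=S-\max\|\gamma\|\ge-1/5$.

### D. Chambers

A *chamber* of size $m\le H+2$ is a plus-shaped room given by four profiles
$$U,R,D,L:\{-m-1,\dots,m+1\}\to\{-m,\dots,m\}.$$
For each $|j|\le m+1$, it contains column $j$ from row $D(j)-S$ to row $U(j)+S$, and row $j$ from column $L(j)-S$ to column $R(j)+S$. Its doors are in row $m+3$.

For real $x$, let $U(x)=\min\{U(\lfloor x\rfloor),U(\lceil x\rceil)\}$. Extend $R$ in the same way, and extend $D$ and $L$ using maxima.

**Lemma 5.** *Assume (∗), and let a chamber hold one robot starting in $[-m,m]^2$. Its offset $(x,y)$ is constant between strokes. A stroke with shortfall $e$ changes it as follows:*
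$$\begin{aligned}
u:\ &y\leftarrow\min\{y,\,U(x)+e\}, &\qquad r:\ &x\leftarrow\min\{x,\,R(y)+e\},\\
d:\ &y\leftarrow\max\{y,\,D(x)-e\}, & l:\ &x\leftarrow\max\{x,\,L(y)-e\}.
\end{aligned}$$
*In particular, strokes with $e\ge2m+1$ have no effect.*

*Proof.* We use induction over the strokes. The formulas keep both offset coordinates at most $m+1/5$ in absolute value. Between strokes, one position coordinate is then at most $m+2/5$ in absolute value, and the other is at most $m+1/5+13H<S-m$. So the robot touches no wall.

During a $u$ stroke, $X=0$, so $x$ is constant by Lemma 1(b). The robot's height is at most $S+U(x)$. Its $y$-offset is constant below that height and nonincreasing at it. The $y$-offset is therefore the minimum of its initial value and all values of $S+U(x)-Y$ so far. The other directions are symmetric. ∎

### E. Designing a Workspace That Enforces a Clock

Order the directions clockwise as $u,r,d,l$, and write $c+1$ for the direction after $c$. Define the sets of permitted shortfalls
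$$E_u=E_r=\{0\},\qquad E_d=\{0,2,\dots,32\},\qquad E_l=[0,1]\cup\{4,6,\dots,32\}.$$
A real number lies in $E_c$ exactly when its floor and its ceiling both do. For $a\in E_d$ and $b\in E_l$, the *round* $(a,b)$ is the stroke sequence $\langle d,l,u,r\rangle$ with shortfalls $a,b,0,0$.

For each direction $c$ we add a *lock*. It is the chamber of size $H+2$ with
$$U\equiv0,\quad D\equiv H,\quad L\equiv-H-2,\quad R(j)=\begin{cases}H+2&j\in E_c,\\-H-2&\text{otherwise,}\end{cases}$$
rotated so that its upward direction is $c$. In its own coordinates, its robot starts at $(0,\mu_c)$, where $\mu_u=\mu_r=0$ and $\mu_d=\mu_l=H$. We keep writing $\mu_c$ for the second offset coordinate as it changes. This completes the governor. For $\varepsilon=0$ it has $2+4+4=10$ robots.

Call a stroke *strong* if $e<H/2$, and *weak* otherwise. The *reduced sequence* of a command is obtained by deleting the weak strokes, prefixing an imaginary $r$ stroke of shortfall $0$, and replacing each maximal run of strokes in one direction by its stroke of least shortfall.

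**Lemma 6.** *In every $\varepsilon$-solution, the reduced sequence has directions $r,\langle d,l,u,r\rangle^n$ for some $n\ge0$. Every stroke in it, except possibly the last, has a permitted shortfall.*

*Conversely, every nonempty sequence of rounds is the stroke sequence of a polygonal command on $\mathcal C$ that ends at the origin and returns all governor robots exactly to their starts.*

*Proof.* By Lemma 5, a stroke in direction $c$ sets $\mu_c\leftarrow\min\{\mu_c,e\}$ and $\mu_{c+2}\leftarrow\max\{\mu_{c+2},H-e\}$. Hence $\mu_c+\mu_{c+2}=H$ after every stroke, and every $\mu_c$ stays in $[-1/5,H+1/5]$. Strokes with $e>H+1$ change no $\mu_c$, and we disregard them.

Suppose a remaining stroke has direction $c+1$ while $\mu_c\notin E_c$. It lowers the first offset coordinate in lock $c$ to at most $-1$. The profile $L$ is too far away to raise it above $-1$ again, so the goal is missed. Thus:

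> A stroke in direction $c+1$ requires $\mu_c\in E_c$.

After a strong stroke in direction $c$, we have
$$\mu_c<H/2,\qquad \mu_{c+1}\ge H/2,\qquad\mu_{c+2}\ge H/2. \tag{2}$$
The middle inequality holds because the stroke required $\mu_{c-1}\le32$. Condition (2) also holds initially, with $c=r$.

Weak strokes cannot take a value that is at least $H/2$ below $H/2$. So, up to and including the next strong stroke, directions $c+2$ and $c+3$ are forbidden. Weak strokes in directions $c$ and $c+1$ leave $\mu_c$ unchanged.

The next strong stroke therefore has direction $c$ or $c+1$. In the latter case it requires $\mu_c\in E_c$, and it sets $\mu_{c+1}$ to its own shortfall. Hence, at the end of each run, $\mu_c$ is the least shortfall of that run, and this shortfall is permitted if another run follows. Finally, (2) holds at time $T$ for the direction $c$ of the last run, and the goals force $c=r$.

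For the converse, perform each stroke by moving straight out from the origin and back. The fence robots and guards are never pushed. Each stroke meets its lock's requirement, and each round restores all $\mu_c$.

In a tower room, $g$ is never pushed. The tower moves as a block whose displacement from its initial offset stays in $[1-k,k-1]$. Since $2k<J$, it clears the removed block during perpendicular strokes. After the last round, every vertical tower is displaced $k-1$ downward, and every horizontal tower $k-1$ to the left. One downward and one leftward excursion of length $Z-k$ restore them. Since $Z-k<13H$, these excursions are not strokes. ∎

## IV. Particle Arithmetic

We now add chambers that compute. We choose $H\ge4m+2$ for each of their sizes $m$, so weak strokes do not affect them. A run of strokes in one direction acts like its stroke of least shortfall. All their start positions will be fixed by an $r$ stroke of shortfall $0$. By Lemma 6, these chambers therefore experience a sequence of rounds, except that the final $r$ stroke may have the wrong shortfall.

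### A. Finite Automata

The *letter* of round $(a,b)$ is $(a,b)$ if $b\ge4$, and $(a,*)$ if $b\in[0,1]$. There are finitely many letters.

**Lemma 7.** *For every deterministic automaton over these letters with states $1,\dots,n$ and transition function $\delta$, there is a chamber of size $33^2n$ in which a round with letter $\sigma$ takes the offset $(-q,-q)$ to $(-q',-q')$, where $q'=\delta(q,\sigma)$. The resulting $y$-offset is $-q'$ whatever the shortfall of the $r$ stroke.*

*Proof.* Let $K=33$. Profile values not specified below are $0$.

**(Stroke $d$)** Set $D(-q)=Kq$. The $y$-offset becomes $Kq-a\in\{1,\dots,Kn\}$.

**(Stroke $l$)** Set $L(j)=Kj$ for $1\le j\le Kn$. The $x$-offset becomes $K(Kq-a)-b\ge1$.

**(Stroke $u$)** For integer $b$, this column determines $(q,a,b)$. Set $U$ there to $-q'$. The adjacent columns for $b=0$ and $b=1$ receive the same value, so the $y$-offset becomes $-q'$ for fractional $b$ as well.

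**(Stroke $r$)** Set $R(-j)=-j$ for $1\le j\le n$. The $x$-offset becomes $-q'$. ∎

Suppose the automaton has a single accepting state. Start the robot at the position of the initial state, and make the position of the accepting state its goal. Then the letters of every $\varepsilon$-solution form an accepted word, and every accepted word brings the robot exactly to its goal.

### B. Storing Digits on a Diagonal Wall

The *digit chamber* has size $80$. The top of its upper arm is replaced by the segment from $(-81,S+83)$ to $(82,S-80)$, which imposes $x+y\le S$ on robot positions. This is the only edge in the workspace that is not axis-parallel. The other profiles are $R\equiv80$,
$$D(j)=\begin{cases}52&j<0,\\-12&j\ge0,\end{cases}\qquad L(j)=\begin{cases}-34&j>0,\\54&j\le0,\end{cases}$$
except for two notches, $D(-37)=43$ and $D(43)=-37$.

Robots $A$ and $B$ start at their *homes* $(-40,40)$ and $(40,-40)$. We measure each robot's offset $(x,y)$ from its own home. Put $\varphi=12$ for $A$ and $\varphi=28$ for $B$. Strokes act as follows:
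$$\begin{aligned}
d:\ &y\leftarrow\max\{y,\ \varphi-e\},\quad\text{with $3$ in place of $\varphi$ if $x=3$},\\
l:\ &x\leftarrow\max\{x,\ \varphi/2-e\},\\
u:\ &(x,y)\leftarrow(x,y)-\tfrac12\max\{0,\,x+y-e\}\,(1,1),\\
r:\ &\text{no effect.}
\end{aligned} \tag{3}$$

To verify (3), suppose both offsets lie in $[-30,30]^2$. Then the two robots do not touch, and the rules for $d$, $l$, $r$ follow as in Lemma 5. In a $u$ stroke, a robot can touch only the diagonal wall. By (1), its offset changes only during contact, and only in direction $(-1,-1)$. This gives the rule for $u$.

Under these rules no coordinate rises above $28.2$, and a coordinate decreases only while $x+y\ge-1/5$. So the offsets never leave $[-30,30]^2$, and (3) holds for every command satisfying (∗).

A robot *stores* $v$ if its offset is $(2v,-2v)$. Write $s_A,s_B$ for the two stored values. The *instruction* $[a,b]$ is the pair of rounds $(a,32),(32,b)$. We use three kinds of operations:

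- $\mathrm{Both}(h)=[8+2h,\,4]$, for $h\in\{0,1,2\}$.
- $\mathrm{Solo}(1)=[14,6]$, and $\mathrm{Solo}(\eta)=[16,\,8-\eta]$ for $\eta\in\{2,0,-4,-8\}$.
- $\mathrm{Test}(b)$, for real $b\in[0,1]$, is $[12,b]$ followed by the round $(0,32)$.

**Lemma 8.** *Let $s_A\in[0,1]$.*

*(a) If $s_B\in[-2,1]$, then $\mathrm{Both}(h)$ replaces each stored value $v$ by $(v+h)/4$.*

*(b) If $s_B\in[0,1]$, then $\mathrm{Solo}(\eta)$ preserves $s_A$ and replaces $s_B$ by $(s_B+\eta)/4$.*

*(c) If $s_B\in[0,1]$, then $\mathrm{Test}(b)$ sends a robot storing $b$ to its home. It sends a robot storing $v\ne b$ to $(\xi,-\xi)$, where*
$$\xi=\frac{3-\varphi}{2}+\frac{v-b}{4}<-4.$$

*Proof.* Apply $[a,b]$ to a robot storing $v\in[-2,1]$. The $l$ stroke of the first round and the $d$ stroke of the second have shortfall $32$ and do not reach it. It does not meet a notch, because $x\le2$ at both $d$ strokes. By (3), the two rounds leave it storing
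$$v_1=\min\Big\{v,\ \frac v2+\frac{a-\varphi}4\Big\},\qquad\text{then}\qquad v_2=\max\Big\{v_1,\ \frac{v_1}2+\frac{\varphi/2-b}4\Big\}.$$
If $a\le\varphi+2v$ and $\varphi/2-b\ge2v_1$, the second alternative applies in both formulas, and
$$v_2=\frac{v+a/2-b}{4}. \tag{4}$$

(a) For both robots, $a\le12\le\varphi+2v$ and $\varphi/2-b\ge2\ge2v_1$. So (4) applies, with $a/2-b=h$.

(b) For $A$, we have $a\ge14\ge\varphi+2v$ and $\varphi/2-b\le0\le2v$, so $v_2=v_1=v$. For $B$, we have $a\le16\le\varphi+2v$ and $2v_1\le-5<-2\le\varphi/2-b$. So (4) applies, with $a/2-b=\eta$.

(c) As in (a), formula (4) applies to $[12,b]$. It gives $x=3+(v-b)/2$ and $y=-x$. The next $d$ stroke sets $y=3$ if $v=b$, and $y=\varphi$ otherwise. The $l$ stroke has no effect, and the $u$ stroke leaves the robot at $\big(\frac{x-y}2,-\frac{x-y}2\big)$. ∎

Each instruction thus prepends a base-4 digit to one or both stored values. The two robots can both pass the test exactly when their values agree.

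## V. Complexity

### A. One Diagonal Wall

A *queue machine* is a finite directed graph with a start node and an accepting node. Its edges are labeled $\mathrm{put}(h)$ or $\mathrm{get}(h)$, with $h\in\{1,2\}$. The operation $\mathrm{put}(h)$ appends $h$ to a queue. The operation $\mathrm{get}(h)$ requires $h$ at the front and removes it. The machine *accepts* an initial queue if some executable path from the start node reaches the accepting node with the queue empty.

Queue machines simulate Turing machines by rotating the tape through the queue [17], [18]. We use two standard consequences:

- It is undecidable whether a given machine accepts the empty queue.
- For some fixed machine, it is undecidable for which $n\ge1$ it accepts the queue $2\,1^{n-1}$.

**Theorem 9.** *Consider GlobalControl-Curves in simple polygons with integer vertices whose edges are axis-parallel except for one edge of slope $-1$.*

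*(a) The problem is undecidable for $N=13$.*

*(b) When $N$ is part of the input, no algorithm distinguishes instances that have a solution from instances that have no $1/10$-solution.*

*Proof.* Let $Q$ be a queue machine. Add a loop labeled $\mathrm{get}(0)$ at every node. The symbol $0$ will serve as padding. A *history* $\pi$ is the label sequence of any path from the start node to the accepting node, executable or not.

Let $\alpha$ be the word formed by the symbols of the gets in $\pi$. Let $\beta$ be obtained from $\pi$ by replacing each $\mathrm{put}(h)$ by $h$ and each get by $00$. We read $0.\alpha$ and $0.\beta$ in base 4.

**(Step 1) $Q$ accepts the empty queue if and only if some history has $0.\alpha=0.\beta$.**

Given an accepting run, imagine that every get also appends $00$ to the queue. Before each original get, insert just enough $\mathrm{get}(0)$ loops to remove the leading zeros. Then $\beta$ lists everything appended, $\alpha$ lists everything removed, and only zeros remain at the end. Hence $0.\alpha=0.\beta$.

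Conversely, equality means that $\alpha$ and $\beta$ have the same nonzero symbols at the same positions. Consider such a position $i$. The symbol $\beta_i$ comes from a put. That put precedes the $i$th get, because the first $i$ gets alone contribute $2i$ symbols to $\beta$. So the nonzero gets match the nonzero puts in order, each get follows its put, and no put is left over. Deleting the operations on $0$ leaves an accepting run.

**(Step 2) Histories become command sequences.**

The *program* of $\pi$ reads $\pi$ from last to first. For $\mathrm{put}(h)$ it performs $\mathrm{Solo}(h)$. For $\mathrm{get}(h)$ it performs $\mathrm{Solo}(-4h)$ and then $\mathrm{Both}(h)$. It ends with $\mathrm{Test}(b)$, for any $b\in[0,1]$. By Lemma 8, the effects on $(s_A,s_B)$ are
$$\mathrm{put}(h):\ \Big(s_A,\ \frac{s_B+h}4\Big),\qquad \mathrm{get}(h):\ \Big(\frac{s_A+h}4,\ \frac{s_B}{16}\Big).$$

Starting from $(0,0)$, both values lie in $[0,1]$ after each put or get. Between the two instructions of a get, $s_B\in[-2,1]$. So the hypotheses of Lemma 8 always hold. Just before the test, $s_A=0.\alpha$ and $s_B=0.\beta$.

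**(Step 3) The workspace.**

The histories form a regular language. Regular languages are effectively closed under reversal, homomorphism, and concatenation, so the letter sequences of programs also form a regular language. It is prefix-free, since $(32,*)$ occurs in each of its words exactly once, next to last. It therefore has a deterministic automaton with a single accepting state.

Take the chamber of Lemma 7 for this automaton, the digit chamber with the homes as goals, and the governor for $\varepsilon$. When $\varepsilon=0$, this uses $1+2+10=13$ robots.

If $Q$ accepts, run the program of a history from Step 1 with $b=0.\alpha$. By Lemmas 6–8, every robot ends exactly at its goal. The command is axis-parallel and polygonal. Its motion is unique, by the remark after Lemma 1 and the derivation of (3).

Conversely, take any $\varepsilon$-solution. By Lemmas 6 and 7, its rounds form the program of a history. The final $r$ stroke does not affect $A$ or $B$. Their final offsets are within $1/5$ of their homes, so Lemma 8(c) gives $0.\alpha=b=0.\beta$. By Step 1, $Q$ accepts.

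Taking $\varepsilon=0$ proves (a), and taking $\varepsilon=1/10$ proves (b). ∎

The input can also be moved out of the workspace and into the goal of a single robot.

**Theorem 10.** *There is a fixed polygon as in Theorem 9, with a fixed start configuration of 13 robots, for which it is undecidable whether a given goal with dyadic coordinates can be reached exactly.*

*Proof.* Let $Q$ be the fixed machine mentioned above, with $\mathrm{get}(0)$ loops added. Attach two new nodes $v_0,v_1$, and make $v_0$ the start node. Give $v_0$ a loop $\mathrm{put}(0)$ and an edge $\mathrm{put}(2)$ to $v_1$. Give $v_1$ a cycle labeled $\mathrm{get}(0),\mathrm{put}(1)$ through one further new node, and an edge $\mathrm{get}(1)$ to the old start node.

Build the workspace of Theorem 9(a) for this graph. For $n\ge1$, change the goal of $A$ to $(\xi_n,-\xi_n)$ relative to its home, where $\xi_n=4^{-n-1}-9/2$. By Lemma 8(c), a solution exists exactly when some history satisfies
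$$0.\alpha=0.\beta+4^{-n}. \tag{5}$$

Suppose a history satisfies (5), using the loop at $v_0$ exactly $j$ times and the cycle at $v_1$ exactly $i$ times. Then $\alpha$ begins with $0^i1$ and $\beta$ begins with $0^j2$. Adding $4^{-n}$ causes no carry, since all digits of $\beta$ are at most $2$. Comparing first nonzero digits gives $n\le j$ and $i=n-1$.

Now change the first $\mathrm{get}(1)$ to $\mathrm{get}(0)$. The resulting sequence has $0.\alpha=0.\beta$. By the argument of Step 1, its nonzero operations are executable and empty the queue. They begin by putting $2\,1^{n-1}$ and then follow a path of $Q$. So $Q$ accepts $2\,1^{n-1}$.

Conversely, if $Q$ accepts $2\,1^{n-1}$, take $j=n$ and $i=n-1$, and pad the accepting run as in Step 1. This history satisfies (5). ∎

In this one workspace, no computable function of $n$ bounds the length of a shortest solution for the reachable goals. Such a bound would limit the number of rounds, and (5) could then be tested by enumeration.

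### B. Grid Worlds

Without the diagonal wall, the robots still have a continuum of positions, but only finitely many distinctions among them matter.

**Theorem 11.** *GlobalControl-Curves is PSPACE-complete in grid worlds, even in those that are simple polygons. For every fixed $N$, it is solvable in polynomial time in grid worlds.*

*Proof.* **(Hardness)** Kozen [19] showed that it is PSPACE-complete to decide whether a given list of deterministic automata accepts a common word. We may assume a binary alphabet. Identify its letters with $(0,4)$ and $(2,4)$. Append the end marker $(4,4)$ to each language, so that each automaton needs only one accepting state.

Take the governor with $\varepsilon=0$ and one chamber from Lemma 7 for each automaton. This is a simple grid world with polynomially many cells. By Lemmas 6 and 7, it has a solution exactly when the automata accept a common word.

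**(Types)** Put $x_0=y_0=0$. The *type* of a configuration is the list of integers $\lfloor x_i-x_j\rfloor$ and $\lfloor y_i-y_j\rfloor$ for $0\le i,j\le N$. Equivalently, it records the integer parts of the coordinates and, on each axis, the weak order of their fractional parts together with $0$. A world with $M$ cells has at most $M^N(N+1)^{2N}$ free types. An integer configuration is alone in its type.

Two unit squares have disjoint interiors exactly when one of four inequalities such as $x_i-x_j\ge1$ holds. The same applies to a robot and a blocked cell. So the type determines whether a configuration is free and which directions are feasible.

Each of these inequalities is closed and involves only one axis. Hence, if $(w^x,w^y)$ is feasible, so are $(w^x,0)$ and $(0,w^y)$. Condition (1) therefore splits into one condition for each axis.

**(Steps)** On a monotone piece of the command, every robot coordinate is monotone, by Lemma 1(b). We can thus cut any motion into finitely many *steps*, in whose interior each coordinate is either a constant integer or never an integer. Call coordinates of the first kind *blocked*. The others follow the command exactly.

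The *record* of a step gives, for each axis:

- the sign $\sigma$ of the commanded displacement;
- the set $I$ of blocked coordinates;
- whether some unblocked coordinate arrives at an integer at the end.

Differences between unblocked coordinates are constant, and none of these coordinates crosses an integer. The order of the fractional parts tells which of them arrive first. So the initial type and the record determine both the type in the interior of the step and the final type.

Call a record *valid* for an initial type if its blocked coordinates are integers, the interior type is free, and, on each axis,
$$\sigma\sum_{i\in I}w_i\le0$$
for every direction $w$ along that axis that is feasible in the interior type. This inequality is precisely (1) for the step. Feasible directions along one axis are cut out by inequalities $w_i\le w_j$ for robot contacts and sign conditions for wall contacts. Validity can therefore be checked in polynomial time by linear programming.

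Conversely, a valid record can be realized from *every* configuration of its initial type by one straight command. On each axis with $\sigma\ne0$, use the distance until the first unblocked coordinate arrives at an integer, or half that distance, as the record prescribes. If all coordinates on the axis are blocked, use any positive distance.

**(Search)** Form the graph whose vertices are free types and whose edges are valid records. The goal is reachable exactly when its type is reachable from the start type. Vertices and edges have polynomial-size descriptions, so Savitch's theorem puts the problem in PSPACE. For fixed $N$, the whole graph has polynomial size. ∎

## VI. Conclusions

We determined the complexity of steering frictionless unit squares along an arbitrary common curve. In grid worlds, planning is PSPACE-complete, and polynomial for a fixed number of robots. One diagonal wall lets a robot store unboundedly many digits in its position, and planning becomes undecidable. The curve needs no external discipline, because the requirement that ten robots return home enforces a clock.

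Several questions remain. For one robot, planning is just connectivity of the free space, so the least number of robots that gives undecidability lies between 2 and 13. Theorem 9(b) uses a number of robots that grows with the instance, and we do not know whether a constant number suffices there.

Theorem 9(b) tolerates errors in the final positions, but its commands must be executed exactly. It would be useful to know the complexity of finding plans that survive noise in the command. It is also open whether friction, or round robots such as the bearings used in [1], can take over the role of the diagonal wall in a grid world.
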